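# A Short Proof of Increasing Domain Infill Consistency for Fractional Stochastic Differential Equations, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Maitra and Bhattacharya asserts strong consistency of the joint maximum likelihood estimator (MLE) of the drift parameter $\beta$ and the Hurst parameter $H$ of a fractional stochastic differential equation. The equation is discretized at $n$ points of $[0,T]$, with $T\to\infty$ and $n/T^2\to\infty$. We give a short proof of consistency, based on one likelihood inequality for $H$ and one summation by parts for $\beta$. It needs only $n\ge T^2$ and yields a rate for $H$. The original argument treats an Euler step as exact and tacitly requires a non-degenerate drift. We replace exactness by weaker regularity conditions and assume non-degeneracy explicitly. Without such conditions the theorem is false: for an Ornstein–Uhlenbeck process with linear trend, which satisfies all its listed hypotheses, the MLE of $\beta$ can converge to $2/3$ when the true value is $1$.

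## 1 Introduction

Stochastic differential equations (SDEs) driven by fractional Brownian motion are standard models for continuous-time data with memory. Their likelihood theory mostly takes the Hurst parameter as known. Maitra and Bhattacharya (2020), henceforth MB, estimate it jointly with a multiplicative drift parameter by maximizing a discretized Gaussian likelihood. Their main result, Theorem 1, states that this estimator is strongly consistent.

Our aim is a simple and complete proof. The theorem cannot be proved from its listed hypotheses alone, because on that reading it is false (Theorem 5 below). The argument of MB, however, uses two further premises. It replaces an Euler approximation by an equality, in passing from their (4.1) to their (4.3), and it needs the drift to be non-degenerate. With these premises, the theorem is our Corollary 2. We deduce it from Theorem 1, in which the Euler step need not be exact.

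The idea is as follows. Underestimating $H$ by $\delta$ raises the log-variance part of the criterion by $2\delta n\log T$, up to $O(n)$. Overestimating it by $\delta$ saves the same amount, but makes the transformed noise rougher, so that the residual sum of squares is at least of order $n^{1+\delta}$. Hence $H$ is estimated consistently, and what remains is a least squares problem in $\beta$.

Section 2 describes the model, Section 3 discusses earlier work, and Section 4 sets out the likelihood. Consistency is treated in Section 5 and the counterexample in Section 6. Section 7 concludes. The proofs are in the supplement, whose sections carry the prefix "S-".

## 2 Overview of the SDE driven by fractional Brownian motion

The data are a solution of
$$dX_t=\beta_0B(t,X_t)\,dt+C(t,X_t)\,dW_t,$$
where $W$ is a fractional Brownian motion of index $H_0\in(0,1)$, the functions $B$ and $C$ are known, and $C(t,X_t)\neq0$. The Lipschitz and integrability assumptions (H1) and (H2) of MB serve only to provide the solution. Put $g(t)=B(t,X_t)/C(t,X_t)$. As in MB, integration against $C(t,X_t)^{-1}dX_t$ means integration against $\beta_0g(t)\,dt+dW_t$.

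Throughout, we write
$$a=\tfrac12-H,\qquad p=2-2H=1+2a,\qquad \phi_H(u)=u^a(1-u)^a,\qquad F_H(t)=\int_0^1\phi_H(u)g(tu)\,du .$$
The parameter $\theta=(\beta,H)$ ranges over $\Theta=\mathfrak B\times J$, which contains $\theta_0=(\beta_0,H_0)$. Here $\mathfrak B\subset\mathbb R$ is compact and $J\subset(0,1)$ is a compact interval; MB take $J=[\eta,1-\eta]$. For the likelihood to be defined on $\Theta$, it is necessary that
$$\max J<H_0+\tfrac12 \tag{2.1}$$
(see Section S-1), so we take (2.1) as part of the setting. The remaining hypothesis of MB is the following.

**(L)** Almost surely, $F_H(t)\to C_1(H)$ and $F_H'(t)\to C_2(H)$ as $t\to\infty$, uniformly in $H\in J$. The limits are continuous in $H$ and may depend on the path.

## 3 Discussion on existing work

For known $H$, the likelihood rests on the fundamental martingale of Norros et al. (1999) and Kleptsyna et al. (2000). The resulting drift estimators are studied by Kleptsyna and Le Breton (2002) and Tudor and Viens (2007). Unknown $H$ is usually estimated separately from quadratic variations, as in Brouste and Iacus (2013) and Gairing et al. (2020). Alonso-Martin et al. (2026) give a recent survey.

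For the joint estimator considered here, the only earlier argument we know is that of MB. It passes to subsequences, splits the log-likelihood ratio into five sums, and seeks asymptotic equivalents in three cases. Two of its steps cannot be retained. First, it gives the transformed data at a false $\theta$ the normal law that they have at the true one. Second, it separates $\beta$ from $\beta_0$ by a term proportional to $C_2(H_0)^2$. But (L) forces $C_2\equiv0$, by the mean value theorem, since $F_H(t+1)-F_H(t)\to0$. We use none of the results of MB.

Our tools are classical. Bounding small ball probabilities by conditional variances is the method of local nondeterminism (Berman, 1973; Monrad and Rootzén, 1995). Almost sure growth bounds for the noise were used in drift estimation by Kozachenko et al. (2015). Our counterexample combines an identity of Kleptsyna and Le Breton (2002) with the correction term of Wong and Zakai (1965). Diehl et al. (2016) studied the related sensitivity of drift estimators to fractional perturbations of Brownian noise.

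## 4 The likelihood under the increasing domain infill asymptotics framework

For a trial value $H$, the data are transformed into
$$z_H(t)=\int_0^t s^a(t-s)^a\,\frac{dX_s}{C(s,X_s)}=\beta_0A_H(t)+N_H(t),$$
where
$$A_H(t)=t^pF_H(t),\qquad N_H(t)=\int_0^ts^a(t-s)^a\,dW_s .$$
As in MB, $A_H$ is assumed to be absolutely continuous, with
$$A_H(t)=\int_0^tq_H(s)\,d(s^p),\qquad q_H(t)=F_H(t)+tF_H'(t)/p. \tag{4.1}$$
In their notation, $Z^\theta=z_H/k_H$, $w^H_t=t^p/\lambda_H$ and $Q_\theta=\beta\lambda_Hq_H/k_H$, where
$$k_H=2H\,\Gamma(\tfrac32-H)\Gamma(H+\tfrac12),\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.$$

Let $h=T/n$ and $t_i=ih$. For $1\le i\le n$, put $\Delta_if=f(t_{i+1})-f(t_i)$ and $d_i=t_{i+1}^p-t_i^p$. Minus twice the log-likelihood of MB is
$$\ell(\theta)=\sum_{i=1}^n\log\frac{2\pi d_i}{\lambda_H}+\omega_H\|r(\theta)\|^2,\qquad r_i(\theta)=\frac{\Delta_iz_H-\beta q_H(t_i)d_i}{\sqrt{d_i}}, \tag{4.2}$$
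where $\omega_H=\lambda_H/k_H^2$ and $\|\cdot\|$ is the Euclidean norm. The MLE $\hat\theta=(\hat\beta,\hat H)$ is any minimizer of $\ell$ over $\Theta$. The errors of the Euler step, which MB set equal to zero, are
$$e_i=\Delta_iA_H-q_H(t_i)d_i=\int_{t_i}^{t_{i+1}}\{q_H(s)-q_H(t_i)\}\,d(s^p). \tag{4.3}$$

## 5 Strong consistency of the MLE of $\theta$

Let $S(T)$ be the supremum of $|q_H(t)|$ over $H\in J$ and $0<t\le T$. Let $V(T)$ be $S(T)$ plus the supremum over $H\in J$ of the total variation of $q_H$ on $(0,T]$. Consider the following almost sure conditions, as $T\to\infty$.

**(R1)** $S(T)=O(T^{H_0})$.

**(R2)** $V(T)=O(T^\rho)$ for some $0\le\rho<1-H_0$.

**Theorem 1.** *(a) Assume (R1). Then, almost surely, there is $K<\infty$ such that, for all large $n$ and all $1<T\le\sqrt n$,*
$$-\frac K{\log T}\le\hat H-H_0\le\frac K{\log n}.$$
*(b) Assume also (L), (R2), and $C_1(H_0)\ne0$ almost surely. Then $\hat\theta\to\theta_0$ almost surely, as $T\to\infty$ with $n\ge T^2$.*

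The exceptional null set does not depend on how $(T,n)$ tends to infinity. No independence between $g$ and $W$ is assumed.

**Corollary 2** (the theorem of MB, with its premises made explicit). *Assume (L) and $C_1(H_0)\neq0$ almost surely. Suppose that the Euler step is exact, that is, $e_i=0$ for every $H$ and every grid. Then $\hat\theta\to\theta_0$ almost surely, as $T\to\infty$ and $n/T^2\to\infty$.*

**Remark 3.** Theorem 1 covers a constant non-zero ratio $B/C$, which is the basic example (E1) of MB. More generally, let $g\in C^2[0,\infty)$ have a finite non-zero limit, with $t|g'(t)|+t^2|g''(t)|$ bounded. Then (L) holds with $C_1(H)=g(\infty)\int_0^1\phi_H$. Differentiation under the integral sign gives $|q_H'(t)|\le K/(1+t)$, so $V(T)=O(\log T)$ and the theorem applies.

**Remark 4.** Some non-degeneracy condition is unavoidable. The drift $B\equiv0$ satisfies every other assumption, and it makes $\ell$ independent of $\beta$.

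## 6 Inconsistency of the MLE of $\beta$ when the drift is irregular

Non-degeneracy alone does not repair the listed hypotheses of MB.

**Theorem 5.** *Let $0<\eta<\frac12$, $\Theta=[0,2]\times[\eta,1-\eta]$, $\theta_0=(1,\frac12)$, and*
$$dX_t=\beta_0(1+t-X_t)\,dt+dW_t,\qquad X_0=0 .$$
*Then (H1), (H2), (2.1), (L) and (R1) hold, and $C_1(H_0)=1$. Nevertheless, for any measurable choice of the MLE, there are non-random integers $n(T)\ge T^3$, $T\in\mathbb N$, along which $\hat\beta\to2/3$ almost surely.*

Thus (R2) cannot be deleted from Theorem 1(b), even though $\hat H$ remains consistent. On very fine grids, the likelihood selects a transform that smooths the data just enough to remove their quadratic variation. The Itô integral in the drift estimator then becomes a Stratonovich integral.

## 7 Summary, conclusion and future direction

Consistency for $H$ follows by comparing the roughness of the transformed noise with the log-variance term. Consistency for $\beta$ then follows pathwise. The second limit in (L) is never used. Conditions (R1) and (R2) are sufficient, and we do not claim that they are sharp. It would be useful to know whether a Wong–Zakai correction of (4.2) restores consistency for general state-dependent ratios $B/C$.

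---

# Supplementary Material

Sections S-1 to S-3 contain the whole proof of Theorem 1. Section S-4 proves Corollary 2, and Section S-5 proves Theorem 5.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide non-random positive constants. The letter $K$ denotes a finite constant that may depend on the path and change from line to line. Unless stated otherwise, constants do not depend on $\theta$, $i$, $n$ or $T$. Since $t_{i+1}\le2t_i$,
$$d_i\asymp h\,t_i^{2a},\qquad \sum_{i=1}^nd_i\le(2T)^p. \tag{S-1}$$

## S-1 Integrals with respect to fractional Brownian motion

By self-similarity, the part of the integral $N_H(t)$ over $(\epsilon,2\epsilon)$ is Gaussian with standard deviation of exact order $\epsilon^{a+H_0}$ as $\epsilon\to0$. So the integral diverges unless $a+H_0>0$, which explains (2.1).

Fix $b$ and $\gamma$ with
$$\max\{0,\ 2H_0-1,\ \max J-\tfrac12\}<b<\gamma<H_0,$$
and put
$$[f]_T=\sup_{0\le s<t\le T}|f(t)-f(s)|\Big(\frac T{t-s}\Big)^\gamma.$$
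Suppose that $[f]_T<\infty$ and $t\le T$. Integration by parts on each half of $[0,t]$ gives $\int_0^ts^a(t-s)^a\,df(s)=t^{2a}I_Hf(t)$, where
$$I_Hf(t)=4^{-a}\{f(t)-f(0)\}-\int_0^{1/2}\phi_H'(u)D_t(u)\,du,\qquad D_t(u)=f(tu)-f(0)+f(t)-f(t-tu).$$
In particular, $N_H(t)=t^{2a}I_HW(t)$ defines the noise term for all $(H,t)$ at once.

We use two standard facts about $W$.

**(F1)** $\sqrt{\omega_{H_0}}\,N_{H_0}$ is a centered Gaussian process with independent increments and variance $t^{2-2H_0}$ (Norros et al., 1999, Theorem 3.1).

**(F2)** In law, $W_s=\kappa\int_{\mathbb R}\{(s-u)_+^{H_0-1/2}-(-u)_+^{H_0-1/2}\}\,d\bar W_u$, where $\kappa>0$ and $\bar W$ is a two-sided Brownian motion (Mandelbrot and Van Ness, 1968).

## S-2 Two technical results

**Lemma S-1.** *(i) For $H,H'\in J$ and $s,t\in[0,T]$,*
$$|I_Hf(t)|\lesssim[f]_T\Big(\frac tT\Big)^\gamma,\qquad |I_Hf(t)-I_{H'}f(s)|\lesssim[f]_T\Big\{|H-H'|+\Big(\frac{|t-s|}T\Big)^{\gamma-b}\Big\}.$$
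*(ii) Let $f$ be a continuous centered Gaussian process with $E\{f(t)-f(s)\}^2\le|t-s|^{2\alpha}$, and let $\gamma<\alpha<\nu$. Then $[f]_T=O(T^\nu)$ almost surely.*

**Proof.** (i) On $(0,\frac12]$ we have $|\phi_H'(u)|+|\partial_H\phi_H'(u)|\lesssim u^{-1-b}$. With $x=|t-s|/T$,
$$|D_t(u)|\le2[f]_T(tu/T)^\gamma,\qquad |D_t(u)-D_s(u)|\le4[f]_T\min(u,x)^\gamma.$$
Insert these bounds in the definition of $I_H$, and use $\int_0^\infty u^{-1-b}\min(u,x)^\gamma\,du\lesssim x^{\gamma-b}$.

(ii) Kolmogorov's continuity criterion, applied to $u\mapsto T^{-\alpha}f(Tu)$ on $[0,1]$, gives $E[f]_T\lesssim T^\alpha$. Hence $\sum_{j\ge0}2^{-j\nu}[f]_{2^j}<\infty$ almost surely. The claim follows because $[f]_T$ increases with $T$. ∎

**Lemma S-2.** *Let $\xi^H=(\Delta_iN_H/\sqrt{d_i})_{i\le n}$. Almost surely, for all large $n$, all $T\in[1,\sqrt n]$ and all $H\in J$ with $H\ge H_0$,*
$$\|\xi^{H_0}\|^2\lesssim n,\qquad \|\xi^H\|^2\gtrsim n^{1+H-H_0}.$$

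**Proof.** First fix $(H,T)$. By (F1), $\omega_{H_0}\|\xi^{H_0}\|^2$ has the $\chi^2_n$ law. It therefore exceeds $4n$ with probability at most $e^{-n}Ee^{\chi_n^2/4}=e^{-n}2^{n/2}\le e^{-n/2}$.

For the lower bound, use (F2) and put $\zeta_i=h^{-1/2}\Delta_i\bar W$. This standard normal variable is independent of $(W_s)_{s\le t_i}$, and hence of $N_H(t_i)$ and $\xi^H_1,\dots,\xi^H_{i-1}$. On $(t_i,t_{i+1})$, the function $s\mapsto E(W_s\zeta_i)$ has derivative $\kappa h^{-1/2}(s-t_i)^{H_0-1/2}$. Taking expectations inside $I_H$, and using (S-1) and $h\le n^{-1/2}$, we get
$$E(\xi_i^H\zeta_i)=\frac\kappa{\sqrt{hd_i}}\int_{t_i}^{t_{i+1}}s^a(t_{i+1}-s)^a(s-t_i)^{H_0-1/2}\,ds\asymp h^{H_0-H}\ge n^{(H-H_0)/2}.$$
Subtracting from $\xi_i^H$ its regression on $\xi^H_1,\dots,\xi^H_{i-1}$ leaves this covariance unchanged. By the Cauchy–Schwarz inequality, the conditional variance of $\xi^H_i$ given these variables is thus at least $\sigma^2=cn^{H-H_0}$, for a constant $c>0$. So the Gaussian vector $\xi^H$ has a density bounded by $(2\pi\sigma^2)^{-n/2}$. With $\tau=2e^{-4}\sigma^2$,
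$$P(\|\xi^H\|^2\le n\tau)\le e^n\,Ee^{-\|\xi^H\|^2/\tau}\le e^n\Big(\frac{\tau}{2\sigma^2}\Big)^{n/2}=e^{-n}.$$

Now take a product net of mesh at most $e^{-\sqrt n}$ in $[H_0,\max J]\times[1,\sqrt n]$, with $H_0$ among its first coordinates and with $O(\sqrt n\,e^{2\sqrt n})$ points. By the Borel–Cantelli lemma, almost surely both bounds hold on the whole net for all large $n$.

To pass from the net to all $(H,T)$, note that $\xi_i^H$ is the difference of the terms $t_j^{2a}d_i^{-1/2}I_HW(t_j)$ for $j=i+1$ and $j=i$. Since $1/n\le h\le t_j\le2\sqrt n$, the coefficients $t_j^{2a}d_i^{-1/2}$ and their first derivatives in $(H,T)$ are bounded by a fixed power of $n$. By Lemma S-1, moving $(H,T)$ to the nearest net point changes $\xi^H$ by at most $Kn^Le^{-(\gamma-b)\sqrt n}$, for some fixed $L$, and this tends to zero. The same move changes $n^{H-H_0}$ by a factor tending to one. ∎

## S-3 Proof of Theorem 1

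We work on one event of probability one, on which the assumptions and both lemmas hold.

**Part (a).** Since $-n\le\sum_i\log(i/n)\le0$, (S-1) gives, uniformly in $H$,
$$\sum_{i=1}^n\log\frac{2\pi d_i}{\lambda_H}=n\log h+(1-2H)\,n\log T+O(n). \tag{S-2}$$
Both $|\Delta_iA_H|$ and $|q_H(t_i)|d_i$ are at most $S(2T)d_i$, and $\mathfrak B$ is bounded. Hence
$$\|r(\beta,H)-\xi^H\|\lesssim S(2T)\,T^{1-H}. \tag{S-3}$$
For $H\ge H_0$, (R1) bounds the right side by $KT\le K\sqrt n$. In particular, $\|r(\theta_0)\|^2\le Kn$ by Lemma S-2. By (4.2) and (S-2), the inequality $\ell(\hat\theta)\le\ell(\theta_0)$ now yields
$$0\le\frac{\omega_{\hat H}}n\,\|r(\hat\theta)\|^2\le2(\hat H-H_0)\log T+K. \tag{S-4}$$
This gives $\hat H-H_0\ge-K/\log T$.

If $\hat H\ge H_0$, put $x=(\hat H-H_0)\log n$. Lemma S-2, (S-3) and (S-4) give
$$e^x\lesssim\frac1n\|\xi^{\hat H}\|^2\le\frac2n\|r(\hat\theta)\|^2+K\le K(x+1).$$
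Hence $x$ is bounded, which proves (a).

**Part (b).** Evaluate everything at $H=\hat H$, which tends to $H_0$ by (a), and write $q_i=q_H(t_i)$. Expanding the inequality $\|r(\hat\beta,H)\|^2\le\|r(\beta_0,H)\|^2$ gives
$$|\hat\beta-\beta_0|\sum_iq_i^2d_i\le2\Big|\sum_iq_i\Delta_iN_H\Big|+2|\beta_0|\sum_i|q_ie_i|. \tag{S-5}$$
We compare the three sums with $T^p$. Note that $T^{2\rho}=o(T^p)$, since $p\to2-2H_0>2\rho$.

*The Euler errors.* We have $d_i\asymp T^pn^{-p}i^{p-1}\le(T^2/n)^{p/2}\le1$. So (4.3) gives $\sum_i|e_i|\lesssim V(2T)=O(T^\rho)$, and therefore $\sum_i|q_ie_i|=O(T^{2\rho})=o(T^p)$.

*The noise.* Eventually $2a+\gamma>0$, because $\gamma>2H_0-1$. Choose $\nu\in(H_0,1-\rho)$. Lemma S-1 then gives $\sup_{t\le2T}|N_H(t)|=O(T^{p-1+\nu})$. Summation by parts yields
$$\Big|\sum_iq_i\Delta_iN_H\Big|\le2V(2T)\sup_{t\le2T}|N_H(t)|=O(T^{p-1+\nu+\rho})=o(T^p).$$

*The signal.* By (4.3) and (L),
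$$\sum_iq_id_i=A_H(T+h)-A_H(h)-\sum_ie_i=\{C_1(H_0)+o(1)\}T^p.$$
The Cauchy–Schwarz inequality and (S-1) now give $\sum_iq_i^2d_i\ge\{C_1(H_0)^2/4+o(1)\}T^p$.

Substituting these three estimates in (S-5) shows that $\hat\beta\to\beta_0$. ∎

## S-4 Proof of Corollary 2

Exactness with $i=1$ and $h=t$ reads $q_H(t)=\{A_H(2t)-A_H(t)\}/\{(2^p-1)t^p\}$. So $q_H$ is continuous on $(0,\infty)$. By (4.1) and the same identity, it is then continuously differentiable. Taking $h=t/i$ and letting $i\to\infty$ in (4.3), we find
$$0=e_i=\tfrac12p\,t^{p-1}q_H'(t)h^2+o(h^2).$$
Thus $q_H$ is constant in $t$, and $q_H=F_H=C_1(H)$. Hence $V$ is bounded, and Theorem 1 applies. ∎

## S-5 Proof of Theorem 5

**Step 1: the hypotheses.** The coefficients are Lipschitz in the state and continuous in time, so (H1) and (H2) hold. Condition (2.1) is clear. We have $X_t=t+U_t$ and $g=1-U$, where $dU=-U\,dt+dW$ and $U_0=0$. Since $E(U_t-U_s)^2\le\min(1,|t-s|)$, Lemma S-1(ii) with $\gamma<\alpha<\frac12$ gives $[g]_T=O(T^{1/2})$.

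Put $\mu_H=\int_0^1\phi_H$. We need the following form of the identity of Kleptsyna and Le Breton (2002):
$$q_H(t)=\mu_Hg(0)+\frac1p\Big\{I_Hg(t)+a\int_0^tI_Hg(s)\,\frac{ds}s\Big\}. \tag{S-6}$$
It is immediate for constant $g$. For $g(t)=t^k$ with $k\ge1$, both sides equal $p^{-1}(a+k)\,\mathrm{Beta}(a+k,a+1)\,t^k$. Our $g$ is Hölder continuous of some order above $\gamma$, so it is a limit of polynomials in the norm $|g(0)|+[g]_T$. Along this approximation $A_H$ converges uniformly, and so does the right side of (S-6), by Lemma S-1(i). The identity now follows from (4.1). It also shows that $\ell$ is continuous in $\theta$, so an MLE exists.

By (S-6) and Lemma S-1(i), $S(T)\lesssim1+[g]_T$, which gives (R1). Since $\int_0^tU_s\,ds=W_t-U_t$, Lemma S-1 also gives
$$F_H(t)=\mu_H-t^{-1}I_H(W-U)(t)\to\mu_H,\qquad F_H'(t)=\frac pt\{q_H(t)-F_H(t)\}\to0,$$
uniformly in $H$. Thus (L) holds, with $C_1(\frac12)=\mu_{1/2}=1$.

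**Step 2: the residuals become negligible.** Fix an integer $T$ so large that
$$\psi(H)=\log(2\pi p/\lambda_H)+(1-2H)(\log T-1)$$
is strictly decreasing on $J$. In this step and the next, $n\to\infty$ through powers of two, limits are almost sure, and constants may depend on $T$. The mean value theorem applied to $d_i$ gives, uniformly in $\theta$,
$$\frac{\ell(\theta)}n-\log h=\psi(H)+\frac{\omega_H}n\|r(\theta)\|^2+o(1).$$

For fixed $H<\frac12$ we have $0<a<\frac12$, and the Itô isometry gives
$$E(\Delta_iN_H)^2\le t_{i+1}^{2a}\int_{-\infty}^{t_{i+1}}\{(t_{i+1}-s)^a-(t_i-s)_+^a\}^2\,ds\lesssim d_ih^{2a}.$$
So $E\|\xi^H\|^2/n$ is summable along our sequence. Together with (S-3), this shows that $\|r(1,H)\|^2/n\to0$. Compare $\ell(\hat\theta)$ with $\ell(1,H)$, and then let $H\uparrow\frac12$ through the rationals. We obtain
$$\limsup_n\Big\{\psi(\hat H)+\frac{\omega_{\hat H}}n\|r(\hat\theta)\|^2\Big\}\le\psi(\tfrac12).$$
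Theorem 1(a) gives $\limsup_n\hat H\le\frac12$. Since $\psi$ is continuous and strictly decreasing, it follows that
$$\hat H\to\tfrac12,\qquad \|r(\hat\theta)\|^2/n\to0. \tag{S-7}$$

**Step 3: the limit for fixed $T$.** Evaluate at $H=\hat H$, so that $a\to0$, and write $y=I_HX$ and $z=z_H=t^{2a}y$. By Lemma S-1(i), $|y(t)|\le Kt^\gamma$, and both $y$ and $z$ tend to $X$ uniformly on $[0,2T]$. Since $g=1+t-X$, (S-6) reads
$$q_H=G-\frac yp,\qquad G(t)=\mu_H\Big\{1+\frac{(1+a)t}p\Big\}-\frac ap\int_0^ty(s)\,\frac{ds}s .$$
The function $G(t)-(1+t)$ tends to zero uniformly and in total variation on $[0,2T]$. In particular, $q_H\to g$ uniformly. Hence, with $q_i=q_H(t_i)$ and summation by parts in the second limit,
$$\sum_iq_i^2d_i\to\int_0^Tg^2\,dt,\qquad \sum_iG(t_i)\Delta_iz\to\int_0^T(1+t)\,dX_t. \tag{S-8}$$

Next,
$$2\sum_iy(t_i)\Delta_iz=\sum_it_i^{-2a}\Delta_i(z^2)-\sum_it_i^{-2a}(\Delta_iz)^2 .$$
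Sum the first term on the right by parts. Its boundary terms tend to $X_T^2$, and the remainder is at most $K|a|\sum_iht_i^{2a+2\gamma-1}\to0$ in absolute value. By (S-1), (S-7) and (S-8), the second term satisfies
$$\sum_it_i^{-2a}(\Delta_iz)^2\lesssim h\sum_i\frac{(\Delta_iz)^2}{d_i}\lesssim\frac Tn\Big\{\|r(\hat\theta)\|^2+\sum_iq_i^2d_i\Big\}\to0 .$$
Itô's formula therefore gives
$$\sum_iq_i\Delta_iz\to\int_0^T(1+t)\,dX_t-\frac{X_T^2}2=\int_0^Tg\,dX-\frac T2 .$$
Now $\hat\beta$ is the point of $[0,2]$ nearest to $\sum_iq_i\Delta_iz\big/\sum_iq_i^2d_i$. Since $dX=g\,dt+dW$, it converges to the point $\beta_T^*$ of $[0,2]$ nearest to
$$1+\frac{\int_0^Tg\,dW-T/2}{\int_0^Tg^2\,dt}.$$

**Step 4: letting $T\to\infty$.** The ergodic theorem for $U$ gives $T^{-1}\int_0^Tg^2\,dt\to\frac32$. The strong law for continuous martingales then gives $T^{-1}\int_0^Tg\,dW\to0$. Hence $\beta_T^*\to\frac23$ almost surely.

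For each large integer $T$, Step 3 allows us to choose a power of two $n(T)\ge T^3$ for which $P(|\hat\beta-\beta_T^*|>1/T)\le T^{-2}$. By the Borel–Cantelli lemma, $\hat\beta\to\frac23$ almost surely along $(T,n(T))$. ∎
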